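\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Near-Optimal Lower Bound on the Sample Complexity of Comparing Mixed States with Unlimited Classical Communication}
\author{Claude}
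\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties each hold \(T\) copies of an unknown \(d\)-dimensional state. They must decide whether their states are equal or at trace distance at least \(\eps\). Each party may process its own copies coherently, and they may exchange any number of classical messages. We determine the sample complexity of this task up to a polylogarithmic factor in \(d\):
\[
T=\widetilde\Theta\!\left(\frac{d^{6/5}}{\eps^{8/5}}+\frac{d}{\eps^2}\right).
\]
The lower bound holds for all separable measurements. The upper bound needs only two messages, the first of which is a coherent classical shadow.

The lower bound rests on a new inequality for reduced density matrices. For any two states of \(m\) fermionic modes, the overlaps of their one-body and two-body matrices satisfy
\(\frac12\Tr(\Gamma\Gamma')\ge \Tr(\gamma\gamma')^2-O(\log^8m)\Tr(\gamma\gamma')\).
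Schur--Weyl duality and a heat-kernel interpolation on the Grassmannian turn this inequality into a bound that does not depend on the number of rounds.
\end{abstract}

\tableofcontents

\section{Introduction}

One of the most basic questions about two quantum devices is whether they prepare the same state. If the outputs can be brought together and measured jointly, then \(\Theta(d/\eps^2)\) copies are necessary and sufficient to distinguish equal states from states at trace distance \(\eps\) \cite{OW15,BOW19}. Devices in different laboratories, however, usually share only a classical channel. Comparing them over such a channel is known as cross-platform verification \cite{Elben20}.

Coherent classical shadows suggest an approach. One party measures all its copies jointly and sends a classical record to the other. Svetlichnyy \cite{Sve26} showed that, at constant accuracy, such a record can answer one later bounded observable only if it was produced from \(\Omega(d^{2/3})\) copies. This matches the estimator of Pelecanos, Spilecki, and Wright \cite{PSW25}. The proof in \cite{Sve26} uses the fact that the measurement is over before any information about the query arrives. Two laboratories are under no such restriction. They can measure weakly, report the outcome, keep the remaining quantum state, and continue for exponentially many rounds. It is natural to ask whether a long conversation can do substantially better than an exchange of shadows.

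For estimating \(\Tr(\rho\sigma)\) to additive error, Anshu, Landau, and Liu \cite{ALL22} proved that neither interaction nor collective measurements help, and they asked whether other distributed tasks behave in the same way. Their hard instances are pure states. For comparing arbitrary mixed states in trace distance, the published bounds that we know are
\[
T=\Omega\!\left(\frac d{\eps^2}\right)
\qquad\text{and}\qquad
T=\widetilde O\!\left(\frac{d^{3/2}}{\eps^2}\right).
\]
The first holds even with a quantum channel, and the second uses only single-copy measurements.

We show that the answer lies strictly between these rates. Every protocol, with any number of rounds, requires
\[
T=\Omega\!\left(\frac{d^{6/5}}{\eps^{8/5}\log^{16/5}d}+\frac d{\eps^2}\right)
\]
copies. A two-message protocol attains this rate up to the logarithmic factor. Thus further interaction saves at most a polylogarithmic factor.

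The proof uses only one property of classical communication: each transcript corresponds to a product effect. We associate with the transcript a pair of posterior states, one for each party. The distinguishing advantage is then controlled by the fluctuations of the overlap of their one-body matrices. The mean overlap of their two-body matrices is fixed, because the effects sum to the identity. It therefore suffices to show that the two-body overlap is never much smaller than the square of the one-body overlap. We reduce this to a statement about fermions. We prove that statement by splitting a two-body matrix into a mixture of Slater determinants, a positive part due to pairing, and a small remainder.

Sections~\ref{sec:notation} and~\ref{sec:main} give the notation and the results, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:overview} reduces the lower bound to an overlap inequality. Section~\ref{sec:discussion} lists what remains open. Sections~\ref{sec:fermions}--\ref{sec:overlap} prove the overlap inequality, and Section~\ref{sec:upper} analyzes the protocol.

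\section{Notation}\label{sec:notation}

We write \(\|\cdot\|_\op\), \(\|\cdot\|_F\), and \(\|\cdot\|_1\) for the operator, Frobenius, and trace norms. The operator \(S\) swaps two tensor factors. The letters \(c,C\) denote positive universal constants whose values may change from line to line.

For a matrix \(Y\) on \(\C^d\), let \(J_Y=\sum_{i=1}^TY_i\) on \((\C^d)^{\otimes T}\). For a matrix \(Y\) on \(\C^m\), let \(J_Y=\sum_{x,y}Y_{xy}a_x^\dagger a_y\) on the fermionic Fock space with annihilation operators \(a_1,\dots,a_m\). In both settings we write \(\omega(O)=\Tr(\omega O)\) for a state \(\omega\). Its \emph{one-body matrix} \(\gamma\) and \emph{two-body matrix} \(\Gamma\) are defined by
\begin{equation}\label{eq:rdm}
\Tr(\gamma Y)=\omega(J_Y),\qquad
\Tr\bigl(\Gamma(Y\otimes Y')\bigr)=\omega(J_YJ_{Y'}-J_{YY'}).
\end{equation}
Both are positive semidefinite, and \(\Gamma\) commutes with \(S\). For \(\omega=\rho^{\otimes T}\), they equal \(T\rho\) and \(T(T-1)\rho\otimes\rho\). For fermions,
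\[
\gamma\preceq I,\qquad \Gamma S=-\Gamma,\qquad
\Gamma_{xy,vz}:=\langle xy|\Gamma|vz\rangle=\omega(a_v^\dagger a_z^\dagger a_ya_x).
\]
The Slater determinant that fills the range of a projector \(P\) has \(\gamma=P\) and \(\Gamma=(P\otimes P)(I-S)\). Objects attached to a second state \(\omega'\) carry a prime.

We denote by \(\Gr(k,d)\) the Grassmannian of \(k\)-dimensional subspaces of \(\C^d\), and by \(\nu\) its invariant probability measure. By Schur--Weyl duality, \((\C^d)^{\otimes T}=\bigoplus_{\lambda\vdash T}V_{\lambda,d}\otimes[\lambda]\). We call the summands \emph{Schur blocks} and write \(\Pi_\lambda\) for their projectors. The length of the first row of \(\lambda\) is \(\lambda_1\).

\section{Setup and main results}\label{sec:main}

\begin{definition}[Closeness tests]
A \(T\)-copy closeness test with accuracy \(\eps\) is a two-outcome POVM applied to \(\rho^{\otimes T}\otimes\sigma^{\otimes T}\), where \(\rho,\sigma\) are states on \(\C^d\). It must accept with probability at least \(2/3\) if \(\rho=\sigma\), and with probability at most \(1/3\) if \(\frac12\|\rho-\sigma\|_1\ge\eps\).

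The test is \emph{LOCC} if Alice, holding \(\rho^{\otimes T}\), and Bob, holding \(\sigma^{\otimes T}\), can implement it by local operations and classical communication. They may use shared randomness, unlimited local quantum memory, and any number of messages of any length. They share no entanglement.

The test is \emph{separable} if each of its two effects is a sum of operators \(E\otimes E'\) with \(E,E'\succeq0\).
\end{definition}

Sums of such operators form a closed convex cone. Hence every LOCC test is separable, and so is every limit of LOCC tests.

\begin{theorem}[Main lower bound]\label{thm:lower}
There are universal constants \(c,c_\eps>0\) such that, for \(d\ge2\) and \(0<\eps\le c_\eps\), every separable closeness test requires
\begin{equation}\label{eq:lower}
T\ge c\left[\frac{d^{6/5}}{\eps^{8/5}\log^{16/5}d}+\frac d{\eps^2}\right].
\end{equation}
\end{theorem}

\begin{theorem}[Two-message protocol]\label{thm:upper}
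Let \(1\le r\le d\) and \(0<\eps\le1\). For states of rank at most \(r\), there is an LOCC closeness test with two messages and
\[
T=O\!\left(\frac{(r^2d)^{2/5}}{\eps^{8/5}}+\frac{\sqrt{rd}}{\eps^2}\right).
\]
For arbitrary states this is \(O(d^{6/5}/\eps^{8/5}+d/\eps^2)\).
\end{theorem}

\begin{corollary}[Constant accuracy]
For fixed \(0<\eps\le c_\eps\), the sample complexity of closeness testing is \(\widetilde\Theta(d^{6/5})\) for two-message protocols, for unrestricted LOCC protocols, and for separable measurements.
\end{corollary}

The main technical result is the following.

\begin{theorem}[Overlap inequality]\label{thm:overlap}
Let \(\omega,\omega'\) be arbitrary states of \(m\ge2\) fermionic modes, and let \(Z=\Tr(\gamma\gamma')\). Then
\[
\tfrac12\Tr(\Gamma\Gamma')\ge Z^2-C(\log m)^8Z.
\]
\end{theorem}

For two equal Slater determinants the left side is \(Z^2-Z\), so an error linear in \(Z\) is necessary. What matters for us is that the error is governed by \(Z\), which can be far smaller than either particle number.

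\paragraph{Comparison with other measurement models.}
The rate can be written as \((d/\eps^2)\bigl(1+(d\eps^2)^{1/5}\bigr)\). For \(\eps\le d^{-1/2}\), a classical channel is therefore as good as a quantum one, up to a constant. At constant accuracy it is polynomially worse, but still polynomially better than measuring one copy at a time.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Measurements & Sample complexity & Reference\\
\midrule
Joint across both parties & \(\Theta(d/\eps^2)\) & \cite{OW15,BOW19}\\
LOCC, or separable across the parties & \(\widetilde\Theta(d^{6/5}/\eps^{8/5}+d/\eps^2)\) & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
One copy at a time & \(\widetilde\Theta(d^{3/2}/\eps^2)\) & \cite{BCL20,CHLL22}; see also \cite{SST26}\\
\bottomrule
\end{tabular}
\caption{Closeness testing of arbitrary \(d\)-dimensional states.}
\end{table}

\section{Related work}\label{sec:related}

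\paragraph{Classical shadows.}
Classical shadows originate in \cite{HKP20}. The optimal coherent estimators for mixed states are due to \cite{PSW25,PSTW25}, and our protocol uses the first of these as a black box. From \cite{Sve26} we take the idea of a game with two correlated half-dimensional subspaces, and the refinement of transcripts by Schur labels. That paper also mentions heat-kernel planting as an early version of its construction. In its game the second subspace is revealed after the measurement. In ours both subspaces are available only through copies, and the measurements are interleaved.

\paragraph{Distributed testing.}
The closest earlier lower bound is the \(\Omega(\sqrt d)\) bound of \cite{ALL22} for pure states, which also allows unlimited interaction. Limited quantum communication is studied in \cite{GHYZ24,DSW26}. Wadhwa and Chen \cite{WC26} test closeness in Hilbert--Schmidt norm using fixed measurements on batches of copies. Their bound contains a term depending on \(\Tr(\rho\sigma)\), which matters when the states have large eigenvalues. Our protocol avoids such a term by measuring a nonlinear function of the state. The observable is built from partial swaps, as in density matrix exponentiation \cite{LMR14}.

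\paragraph{Lower bound methods.}
The scale \(\sqrt T\) of a typical row of a Young diagram also governs tomography with limited entanglement \cite{CLL24,KLMR26,NZ26}. Classically, the interactive lower bound for gap-Hamming distance \cite{CR12} shows that an inner product cannot concentrate on a large rectangle. Our variance argument follows the same principle. For estimating classical correlations, interaction does not improve the optimal rate \cite{HLPS19}. The regression in Section~\ref{sec:pairing} was suggested by the step in \cite{GSTW23} that removes directions of large variance.

\paragraph{Reduced density matrices.}
Lemma~\ref{lem:slater} adapts to fermions the argmax rounding with which Jeronimo, Wu, and Xu \cite{JWX26} proved optimal bosonic de Finetti theorems. Lemma~\ref{lem:cubic} uses the cancellation of sextic terms in the anticommutator of cubic operators. This is the \(T_2\) representability condition \cite{Erdahl78}. Christiansen \cite{Chr24} used it to bound \(\|\Gamma\|_F\) in terms of the particle number, and a related argument appears in \cite{HO22}. Bounds in terms of the particle number alone are too weak for Theorem~\ref{thm:overlap}.

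\section{Proof Strategy and Main Reductions}\label{sec:overview}

\subsection{Parameter range reduction}

Taking \(\sigma=I/d\) turns a closeness test into a test for the maximally mixed state. For sufficiently small \(\eps\), any such test needs \(\Omega(d/\eps^2)\) copies \cite{OW15}. It remains to prove the first term of \eqref{eq:lower}.

A test in dimension \(d\) is also a test in dimension \(d-1\), so we may take \(d\) even. If \(d<20\) or \(d\eps^2\le1\), the first term is \(O(d/\eps^2)\). Otherwise it is at most \(d^2\). We may therefore assume
\begin{equation}\label{eq:range}
d\ge20\text{ is even},\qquad T\le d^2,\qquad \eta:=4\eps\le\tfrac12 .
\end{equation}

\subsection{The comparison game}

For \(V\in\Gr(d/2,d)\), let \(A_V\) be the reflection equal to \(+1\) on \(V\) and \(-1\) on \(V^\perp\). Set
\[
\rho_V=\frac{I+\eta A_V}{d}.
\]
Let \(u\) range over an orthonormal basis of the Hermitian \(d\times d\) matrices, so that \(\sum_uuYu=\Tr(Y)I\). For functions on the Grassmannian, define
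\[
\partial_uh(V)=\frac{\mathrm d}{\mathrm ds}h(e^{isu}V)\Big|_{s=0},
\qquad \Delta=\sum_u\partial_u^2 .
\]
The operators \(\partial_u\) are antisymmetric on \(L^2(\nu)\) and commute with the Laplacian \(\Delta\). The heat semigroup \(e^{t\Delta}\) is Markov.

\begin{definition}[Comparison game at time \(t\)]
The dealer draws \(V\sim\nu\) and then \(W\sim e^{t\Delta}(V,\cdot)\). Alice receives \(\rho_V^{\otimes T}\), and Bob receives \(\rho_W^{\otimes T}\).
\end{definition}

At time zero the two states are equal.

\begin{lemma}\label{lem:far}
At time \(t=1/d\), we have \(\frac12\|\rho_V-\rho_W\|_1\ge\eps\) with probability at least \(9/10\).
\end{lemma}

\begin{proof}
Fix \(V\), and let \(x(W)=\Tr(A_VA_W)/d\). Then \(\Delta x=-2dx\) and \(\sum_u(\partial_ux)^2=\|[A_V,A_W]\|_F^2/d^2\le4/d\). Thus \(\Delta(x^2)\le-4dx^2+8/d\), which gives \(\E x^2\le e^{-4dt}+2/d^2\). At \(t=1/d\) this is below \(1/40\), so \(x\le1/2\) with probability at least \(9/10\). On this event,
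\[
\tfrac12\|\rho_V-\rho_W\|_1\ge\frac\eta{4d}\|A_V-A_W\|_F^2=\frac\eta2(1-x)\ge\eps.\qedhere
\]
\end{proof}

\subsection{Posterior states and bias}

Fix a separable test. Expand both of its effects into products, and replace each product \(E\otimes E'\) by the operators \(\Pi_\lambda E\Pi_\lambda\otimes\Pi_\mu E'\Pi_\mu\), over all \(\lambda,\mu\). Tensor powers commute with the Schur projectors, so the acceptance probability is unchanged. After discarding zeros, we have a finite POVM \(\{E_z\otimes E'_z\}\) in which every \(E_z\) and every \(E'_z\) is supported in one Schur block. We call \(z\) the transcript.

Let \(p_t\) be the law of \(z\) in the game at time \(t\). By Lemma~\ref{lem:far},
\begin{equation}\label{eq:tv-lower}
\TV(p_0,p_{1/d})\ge\tfrac23-\tfrac13-\tfrac1{10}>\tfrac15 .
\end{equation}

Fix \(V,W\), and write \(\rho=\rho_V\) and \(\sigma=\rho_W\). The transcript \(z\) has probability \(g_z(V)g'_z(W)\), where \(g_z(V)=\Tr(E_z\rho^{\otimes T})\) and \(g'_z(W)=\Tr(E'_z\sigma^{\otimes T})\). Define the \emph{posterior states}
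\[
\omega_z=\frac{\sqrt\rho^{\,\otimes T}E_z\sqrt\rho^{\,\otimes T}}{g_z(V)},\qquad
\omega'_z=\frac{\sqrt\sigma^{\,\otimes T}E'_z\sqrt\sigma^{\,\otimes T}}{g'_z(W)} .
\]
Each is supported in one Schur block. Since the effects sum to the identity,
\begin{equation}\label{eq:complete}
\E_z[\omega_z\otimes\omega'_z]=\rho^{\otimes T}\otimes\sigma^{\otimes T}.
\end{equation}
For two states \(\omega,\omega'\) and a contraction \(K\), define the overlaps
\begin{equation}\label{eq:overlaps}
Z_K=\Tr(\gamma K\gamma'K^\dagger),\qquad
H_K=\Tr\bigl(\Gamma K^{\otimes2}\Gamma'K^{\dagger\otimes2}\bigr).
\end{equation}
Evaluated on \(\omega_z,\omega'_z\), these are random variables.

\begin{lemma}[Bias]\label{lem:bias}
\(\displaystyle\TV(p_0,p_{1/d})\le\frac{6\eta^2}d\sup_{V,W,\ \|K\|_\op\le1}\sqrt{\Var_zZ_K}\).
\end{lemma}

\begin{proof}
We have \(p_t(z)=\langle g_z,e^{t\Delta}g'_z\rangle_\nu\). Integrating by parts,
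\[
\frac{\mathrm d}{\mathrm dt}p_t(z)
=-\sum_u\langle\partial_ug_z,e^{t\Delta}\partial_ug'_z\rangle_\nu
=-\E_{V,W}\sum_u\partial_ug_z(V)\,\partial_ug'_z(W),
\]
where \(V,W\) are distributed as in the game at time \(t\). Write \(A=A_V\) and \(B=A_W\). Since \(\partial_u\rho=i\eta[u,A]/d\),
\[
\partial_u\log g_z
=\Tr\bigl(\gamma\,\rho^{-1/2}(\partial_u\rho)\rho^{-1/2}\bigr)
=\frac{\eta}{\sqrt{1-\eta^2}}\Tr\bigl(u\,i[A,\gamma]\bigr).
\]
The second equality holds because \([u,A]\) is off-diagonal with respect to \(V\oplus V^\perp\). Hence
\[
\sum_z\Bigl|\frac{\mathrm d}{\mathrm dt}p_t(z)\Bigr|
\le\frac{\eta^2}{1-\eta^2}\,\E_{V,W}\E_z\bigl|\Tr([A,\gamma][B,\gamma'])\bigr|.
\]
Expanding the commutators gives
\[
\Tr([A,\gamma][B,\gamma'])
=2\bigl(Z_{(A+B)/2}-Z_{(A-B)/2}-Z_{(I+AB)/2}+Z_{(I-AB)/2}\bigr).
\]
This quantity has mean zero by \eqref{eq:complete}, because \([A,\rho]=0\). Its mean absolute value is therefore at most \(8\sup_K\sqrt{\Var_zZ_K}\). Integrate over \(0\le t\le1/d\) and use \(\eta\le1/2\).
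\end{proof}

\subsection{The overlap bound}

In Section~\ref{sec:fermions} we deduce the following from Theorem~\ref{thm:overlap}.

\begin{proposition}[Overlaps in Schur blocks]\label{prop:schur}
Let \(\omega,\omega'\) be states on \((\C^d)^{\otimes T}\) supported in the Schur blocks \(\lambda\) and \(\mu\). Put \(k=\max\{\lambda_1,\mu_1\}\). Then every contraction \(K\) satisfies
\[
H_K\ge Z_K^2-Ck\log^8(2dk)\,Z_K .
\]
\end{proposition}

In the game, \(k\) is of order \(\sqrt T\), and \(\E_zZ_K\) is at most of order \(T^2/d\). The error is thus of order \(T^{5/2}/d\), up to logarithms. This is the origin of the exponent \(6/5\).

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix \(V,W,K\), and put \(y=\Tr(\rho K\sigma K^\dagger)\). By \eqref{eq:complete},
\[
\E_zZ_K=T^2y,\qquad \E_zH_K=T^2(T-1)^2y^2\le(\E_zZ_K)^2 .
\]
Let \(\lambda,\mu\) be the Schur labels in \(z\). Since \(k\le T\le d^2\), Proposition~\ref{prop:schur} gives
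\[
\Var_zZ_K\le\E_z[Z_K^2-H_K]\le C\log^8d\;\E_z[(\lambda_1+\mu_1)Z_K].
\]
If the average in \eqref{eq:complete} is restricted to transcripts with a given label \(\lambda\), it equals \((\Pi_\lambda\rho^{\otimes T})\otimes\sigma^{\otimes T}\). Therefore
\[
\E_z[\lambda_1Z_K]\le T^2\|\sigma\|_\op\,\E\lambda_1\le\frac{2T^2}d\,\E\lambda_1 .
\]
The same argument applies to \(\mu_1\). Appendix~\ref{app:row} shows that \(\E\lambda_1\) and \(\E\mu_1\) are at most \(C\sqrt T\) under \eqref{eq:range}. Combining these bounds with \eqref{eq:tv-lower} and Lemma~\ref{lem:bias}, we obtain
\[
\frac15\le\frac{C\eps^2}d\sqrt{\frac{T^{5/2}\log^8d}{d}} .
\]
Solving for \(T\) proves the theorem.\qed

\section{Discussion}\label{sec:discussion}

Our bounds for arbitrary states differ by at most a factor \(O(\log^{16/5}d)\). All of this loss comes from sorting occupation numbers into dyadic classes in the proof of Theorem~\ref{thm:overlap}. We conjecture that the factor \((\log m)^8\) in that theorem can be replaced by a constant. This would make the two-message protocol optimal up to a constant.

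Theorem~\ref{thm:upper} has two rank regimes at constant accuracy, which meet at \(r=d^{1/3}\). We have matched it only at full rank. The hard instances used here are close to maximally mixed, and Lemma~\ref{lem:bias} relies on their invertibility.

It would also be interesting to find the exact cost when both parties must finish measuring before they communicate, so that a referee compares two classical shadows. At the other extreme, our proof does not cover measurements that are only required to have positive partial transpose.

\section{AI use disclosure}

This manuscript, including its proofs, was produced by an AI system, Claude. It has not been checked by a human referee.

\section{From Schur blocks to fermions}\label{sec:fermions}

\begin{proof}[Proof of Proposition~\ref{prop:schur}, assuming Theorem~\ref{thm:overlap}]
We first insert a contraction \(M\) on \(\C^m\) into Theorem~\ref{thm:overlap}. Embed two fermionic states into \(2m\) modes, using the isometries
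\[
f\mapsto f\oplus0,\qquad f\mapsto Mf\oplus(I-M^\dagger M)^{1/2}f,
\]
respectively. The overlaps of the embedded states are \(Z_M\) and \(H_M\), in the notation of \eqref{eq:overlaps}. Rescaling, we obtain for every matrix \(M\)
\begin{equation}\label{eq:with-M}
\tfrac12H_M\ge Z_M^2-C\log^8(2m)\,\|M\|_\op^2Z_M .
\end{equation}

Skew Howe duality \cite{Howe95} states that, as a representation of \(U(d)\times U(k)\),
\[
\textstyle\bigwedge^T(\C^d\otimes\C^k)\cong\bigoplus_\lambda V_{\lambda,d}\otimes V_{\lambda^{\mathsf T},k}.
\]
The sum runs over partitions of \(T\) with at most \(d\) rows and at most \(k\) columns. By \eqref{eq:rdm}, the matrices \(\gamma,\Gamma\) depend only on the reduced state of \(\omega\) on \(V_{\lambda,d}\). Tensor this reduced state with any state on \(V_{\lambda^{\mathsf T},k}\). The result is a state of \(m=dk\) fermionic modes whose matrices satisfy
\[
\Tr_k\widetilde\gamma=\gamma,\qquad \Tr_k\widetilde\Gamma=\Gamma,
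\]
where \(\Tr_k\) traces out the factors \(\C^k\). Do the same for \(\omega'\).

Apply \eqref{eq:with-M} to these fermionic states with \(M=K\otimes G\), where \(G\) is a \(k\times k\) matrix of independent standard complex Gaussians. We average each term over \(G\).

Since \(\E GYG^\dagger=\Tr(Y)I\), we have \(\E Z_M=Z_K\), and hence \(\E Z_M^2\ge Z_K^2\). By left and right unitary invariance,
\[
\E\bigl[\|G\|_\op^2\,GYG^\dagger\bigr]=\kappa\Tr(Y)I,\qquad
\kappa=\frac{\E\|G\|_\op^2\|G\|_F^2}{k^2}\le\frac{\E\|G\|_\op^4}k\le Ck.
\]
Thus \(\E[\|M\|_\op^2Z_M]\le CkZ_K\).

Finally, let \(S_d,S_k\) be the swaps of the factors \(\C^d\) and \(\C^k\). Wick's formula gives
\[
\E\,G^{\otimes2}YG^{\dagger\otimes2}=\Tr(Y)I+\Tr(YS_k)S_k .
\]
The first term contributes \(H_K\) to \(\E H_M\). Antisymmetry gives \(\Tr_k(\widetilde\Gamma S_k)=-\Gamma S_d\), and likewise for \(\widetilde\Gamma'\). As \(S_d\) commutes with \(\Gamma\), \(\Gamma'\), and \(K^{\otimes2}\), the second term also contributes \(H_K\). Hence \(\frac12\E H_M=H_K\), and the proposition follows.
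\end{proof}

\section{The structure of a fermionic two-body matrix}\label{sec:structure}

Throughout this section, \(\omega\) is a fixed state of \(m\) fermionic modes.

\subsection{Approximation by Slater determinants}

Put \(|Y|_\gamma^2=\frac12\Tr\bigl(\gamma(YY^\dagger+Y^\dagger Y)\bigr)\).

\begin{lemma}\label{lem:slater}
There is a finitely supported random projector \(P\) with \(\E P=\gamma\) such that \(F:=\E(P\otimes P)(I-S)\) satisfies
\begin{equation}\label{eq:slater}
\bigl|\Tr\bigl((\Gamma-F)(Y\otimes Y')\bigr)\bigr|\le|Y|_\gamma|Y'|_\gamma
\qquad\text{for all }Y,Y'.
\end{equation}
\end{lemma}

\begin{proof}
Let \(\mathcal K\) be the set of pairs of Hermitian matrices \((\gamma,\Gamma)\) for which such a \(P\) exists. This set is compact. It is convex by Cauchy--Schwarz, since \(|Y|_\gamma^2\) is linear in \(\gamma\).

A real linear functional \(\ell\), evaluated on the pair belonging to a state \(\omega\), equals \(\omega(H)\) for a Hermitian operator \(H\) that conserves particle number. By separation, it suffices to find a point of \(\mathcal K\) at which \(\ell\) equals the largest eigenvalue of \(H\).

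Let \(\psi\) be a top eigenvector of \(H\) with a definite particle number. Choose a normalized Slater determinant \(\Phi\) maximizing \(|\langle\Phi,\psi\rangle|\), and let \(P\) be its projector. Rescale \(\psi\) so that \(\langle\Phi,\psi\rangle=1\).

Suppose that \(K=PK(I-P)\). For \(t\in\C\), the vector \(\exp(\bar tJ_{K^\dagger})\Phi\) is a multiple of a Slater determinant, and its squared norm is \(\det(I+|t|^2KK^\dagger)\). Maximality gives
\[
|\langle\Phi,e^{tJ_K}\psi\rangle|^2\le1+|t|^2\|K\|_F^2+O(|t|^4).
\]
Expanding at \(t=0\), we find
\[
\langle\Phi,J_K\psi\rangle=0,\qquad |\langle\Phi,J_K^2\psi\rangle|\le\|K\|_F^2 .
\]
These operators \(J_K\) commute with one another. Polarization therefore gives \(|\langle\Phi,J_KJ_{K'}\psi\rangle|\le\|K\|_F\|K'\|_F\).

Now take arbitrary \(Y,Y'\), and set \(K=PY(I-P)\) and \(K'=PY'(I-P)\). The vector \(J_{Y'^\dagger}J_{Y^\dagger}\Phi\) is the sum of a multiple of \(\Phi\), a single particle--hole excitation of \(\Phi\), and the double excitation \(J_{K'^\dagger}J_{K^\dagger}\Phi\). We have shown that single excitations are orthogonal to \(\psi\). Hence
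\[
\langle\Phi,J_Y\psi\rangle=\Tr(PY),\qquad
\langle\Phi,J_YJ_{Y'}\psi\rangle=\langle\Phi,J_YJ_{Y'}\Phi\rangle+\langle\Phi,J_KJ_{K'}\psi\rangle .
\]
Thus, in the sense of \eqref{eq:rdm}, the functional \(O\mapsto\langle\Phi,O\psi\rangle\) has one-body matrix \(P\) and two-body matrix \((P\otimes P)(I-S)+\Theta\), where
\[
|\Tr(\Theta(Y\otimes Y'))|\le\|PY\|_F\|PY'\|_F,\qquad
|\Tr(\Theta^\dagger(Y\otimes Y'))|\le\|YP\|_F\|Y'P\|_F .
\]
By Cauchy--Schwarz, the pair \(\bigl(P,(P\otimes P)(I-S)+\frac12(\Theta+\Theta^\dagger)\bigr)\) belongs to \(\mathcal K\). The value of \(\ell\) at this pair is \(\operatorname{Re}\langle\Phi,H\psi\rangle\), which is the largest eigenvalue of \(H\).
\end{proof}

Fix \(P\) and \(F\) as in the lemma. Also fix a positive definite diagonal matrix \(\alpha\succeq\gamma\) whose entries \(\alpha_x\) take at most \(L\) distinct values. We call these values \emph{levels}. For a level \(s\), put
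\[
\Lambda_s=\{x:\alpha_x\le s\},\qquad
\mathfrak h_s=\operatorname{span}\{e_x:x\in\Lambda_s\}.
\]
We abbreviate \(\langle f,\alpha f\rangle\) by \(\alpha(f)\).

\subsection{A cubic inequality}

A \emph{test family} is a sequence \(w=(w_z)_{z=1}^m\) of vectors in \(\C^m\otimes\C^m\), with entries \(w_z(x,y)\). It is \emph{antisymmetric} if every \(w_z\) is. It \emph{has level \(s\)} if \(w_z(x,y)=0\) unless \(x,y,z\in\Lambda_s\). For an operator \(M\) and a vector \(f\in\C^m\), define
\[
\|w\|^2=\sum_z\|w_z\|^2,\qquad
M(w)=\sum_z\langle w_z,Mw_z\rangle,\qquad
M[w,f]=\sum_z\langle w_z,M(f\otimes e_z)\rangle .
\]
Let \(Y^x\) be the matrix with entries \(Y^x_{yz}=w_z(x,y)\). Define a random vector \(w\cdot P\) and a seminorm \(\cN\) by
\[
(w\cdot P)_x=\Tr(PY^x),\qquad
\cN(w)^2=4\sum_x\omega(J_{Y^x}^\dagger J_{Y^x}).
\]

\begin{lemma}\label{lem:cubic}
Let \(w\) be an antisymmetric test family. Then
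\begin{equation}\label{eq:cubic}
|\Gamma[w,f]|^2\le\alpha(f)\bigl(\Gamma(w)+\cN(w)^2\bigr).
\end{equation}
If \(w\) has level \(s\), then
\begin{equation}\label{eq:N-general}
\cN(w)^2\le4\,\E\|w\cdot P\|^2+8s\|w\|^2 .
\end{equation}
If, in addition, every \(w_z\) lies in the range of a projector \(\Pi\) with \(\|\Tr_2\Pi\|_\op\le\kappa\), then
\begin{equation}\label{eq:N-range}
\cN(w)^2\le(4\kappa+8)s\|w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put \(B_z=\sum_{x,y}\overline{w_z(x,y)}\,a_ya_x\) and \(\cT=\sum_za_z^\dagger B_z\). Then
\[
\Gamma(w)=\sum_z\omega(B_z^\dagger B_z),\qquad
\Gamma[w,f]=\sum_vf_v\,\omega(a_v^\dagger\cT).
\]
Cauchy--Schwarz gives \(|\Gamma[w,f]|^2\le\alpha(f)\,\omega(\cT^\dagger\cT)\). Since \(B_z\) commutes with annihilation operators,
\[
\cT^\dagger\cT+\cT\cT^\dagger=\sum_zB_z^\dagger B_z+\sum_{z,z'}a_{z'}^\dagger[B_{z'},B_z^\dagger]a_z .
\]
By antisymmetry,
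\[
[B_{z'},B_z^\dagger]=\sum_{x,y,y'}w_z(x,y)\overline{w_{z'}(x,y')}\,\bigl(4a_{y'}a_y^\dagger-2\delta_{yy'}\bigr).
\]
Writing \(c_{xy}=\sum_zw_z(x,y)a_z\), we obtain
\[
\cT^\dagger\cT+\cT\cT^\dagger
=\sum_zB_z^\dagger B_z+4\sum_xJ_{Y^x}^\dagger J_{Y^x}-2\sum_{x,y}c_{xy}^\dagger c_{xy}.
\]
This proves \eqref{eq:cubic}.

For any \(Y\), we have \(\Tr(F(Y^\dagger\otimes Y))=\E|\Tr(PY)|^2-\E\|PYP\|_F^2\). If \(Y\) is supported on \(\mathfrak h_s\), then \eqref{eq:rdm} and \eqref{eq:slater} yield
\[
\omega(J_Y^\dagger J_Y)\le\Tr(\gamma Y^\dagger Y)+\E|\Tr(PY)|^2+|Y|_\gamma^2
\le\E|\Tr(PY)|^2+2s\|Y\|_F^2 .
\]
Summing over the matrices \(Y^x\) proves \eqref{eq:N-general}.

Finally, let \((\phi_j)\) be an orthonormal basis of \(\ran\Pi\). Viewing each \(\phi_j\) as a matrix, we have \(\sum_j\phi_j\phi_j^\dagger=\Tr_2\Pi\). Write \(w_z=\sum_jb_j(z)\phi_j\) with \(b_j\in\mathfrak h_s\). Then \(w\cdot P=\sum_j\phi_jP^{\mathsf T}b_j\), so
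\[
\E\|w\cdot P\|^2\le\kappa\sum_j\E\|P^{\mathsf T}b_j\|^2
=\kappa\sum_j\langle b_j,\gamma^{\mathsf T}b_j\rangle\le\kappa s\|w\|^2 .
\]
Together with \eqref{eq:N-general}, this proves \eqref{eq:N-range}.
\end{proof}

\subsection{Removing large pair correlations}\label{sec:pairing}

The term \(\Gamma(w)\) in \eqref{eq:cubic} can be large, as it is for superconducting states. We now show that the directions responsible for this have bounded partial trace, and we then remove them.

For a level \(s\), let \(\Pi_s\) be the spectral projector, for eigenvalues greater than \(5s\), of the compression of \(\Gamma\) to \(\mathfrak h_s\otimes\mathfrak h_s\). Its range consists of antisymmetric vectors.

\begin{lemma}\label{lem:large}
For every level \(s\), we have \(\|\Tr_2\Pi_s\|_\op\le1\).
\end{lemma}

\begin{proof}
Let \(f\in\mathfrak h_s\) be a unit eigenvector of \(\Tr_2\Pi_s\) for its largest eigenvalue \(\kappa\). The family \(w_z=\Pi_s(f\otimes e_z)\) has level \(s\), and \(\|w\|^2=\kappa\). Moreover, \(\Gamma[w,f]=\Gamma(w)=sy\) for some \(y\ge5\kappa\). Equations \eqref{eq:cubic} and \eqref{eq:N-range} give
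\[
y^2\le y+4\kappa^2+8\kappa .
\]
If \(\kappa>1\), then \(y^2-y\ge25\kappa^2-5\kappa>4\kappa^2+8\kappa\), a contradiction.
\end{proof}

\begin{proposition}[Structure of the two-body matrix]\label{prop:structure}
There are a Hilbert space \(\mathcal E\), a linear map \(\xi:\C^m\otimes\C^m\to\mathcal E\) with \(\xi^\dagger\xi=\Gamma\), and orthogonal projectors \(R_s\) on \(\mathcal E\) that increase with the level \(s\), such that the matrices \(\Gamma_s:=\xi^\dagger R_s\xi\) have the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:bounded} The compression of \(\Gamma_s\) to \(\mathfrak h_s\otimes\mathfrak h_s\) has operator norm at most \(5s\).
\item\label{it:removed} For every \(f\),
\[
\sum_{z\in\Lambda_s}\langle f\otimes e_z,(\Gamma-\Gamma_s)(f\otimes e_z)\rangle\le12L\,\alpha(f).
\]
\item\label{it:decomp} There are an array \(E\) and a random matrix \(U\), defined on the same probability space as \(P\), such that for \(x,y,v,z\in\Lambda_s\),
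\[
(\Gamma_s-F)_{xy,vz}=\E[U_{xv}P_{yz}]-\E[U_{yv}P_{xz}]+E_{xy,vz}.
\]
They satisfy \(\E\|Uf\|^2\le C\alpha(f)\) for all \(f\), and \(\sum_{x,y,z}|E_{xy,vz}|^2\le CLs\alpha_v\) for all \(v\).
\end{enumerate}
\end{proposition}

\begin{proof}
Let \(\mathcal E=(\C^m\otimes\C^m)\oplus\bigoplus_t\ran\Pi_t\), an external direct sum over all levels \(t\). Let \(\xi\) apply \(\Gamma^{1/2}\) and place the result in the first summand. Let \(\iota_t\) be the inclusion of the summand \(\ran\Pi_t\). Define \(R_s\) to be the projector onto the orthogonal complement of the vectors
\[
\xi\phi+\sqrt t\,\iota_t\phi,\qquad \phi\in\ran\Pi_t,\quad t\ge s .
\]
In statistical terms, \(\Gamma_s\) is the covariance left after regression on noisy observations of the large directions at all levels \(t\ge s\).

For \(\phi\in\mathfrak h_s\otimes\mathfrak h_s\),
\[
\langle\phi,\Gamma_s\phi\rangle
\le\|\xi\phi-\xi\Pi_s\phi-\sqrt s\,\iota_s\Pi_s\phi\|^2
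\le5s\|(I-\Pi_s)\phi\|^2+s\|\Pi_s\phi\|^2 .
\]
This proves \ref{it:bounded}.

Next let \(w\) be any test family with \(w_z=0\) for \(z\notin\Lambda_s\). There are unique vectors \(w^t_z\in\ran\Pi_t\) such that
\[
(I-R_s)\xi w_z=\sum_{t\ge s}(\xi w_z^t+\sqrt t\,\iota_tw^t_z).
\]
Put \(w^\sharp=\sum_tw^t\) and \(q=\sum_tt\|w^t\|^2\). Applying \(\xi^\dagger\) to the last identity, and taking norms, we get
\begin{align}
(\Gamma-\Gamma_s)w_z&=\Gamma w^\sharp_z,&
(\Gamma-\Gamma_s)(w)&=\Gamma(w^\sharp)+q,\label{eq:sharp}\\
\Gamma_sw_z&=\Gamma(w_z-w_z^\sharp),&
\Gamma_s(w)&=\Gamma(w-w^\sharp)+q.\label{eq:flat}
\end{align}
The identities on the right concern the quadratic forms \(M(w)\). Each \(w^t\) is antisymmetric and has level \(t\). By Lemma~\ref{lem:large} and \eqref{eq:N-range},
\begin{equation}\label{eq:N-sharp}
\cN(w^\sharp)^2\le L\sum_t\cN(w^t)^2\le12Lq .
\end{equation}

For \ref{it:removed}, take \(w_z=f\otimes e_z\) for \(z\in\Lambda_s\), and let \(p=(\Gamma-\Gamma_s)(w)\). By \eqref{eq:sharp}, \(p=\Gamma[w^\sharp,f]\). Hence \eqref{eq:cubic} and \eqref{eq:N-sharp} give
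\[
p^2\le\alpha(f)\bigl(\Gamma(w^\sharp)+12Lq\bigr)\le12L\,\alpha(f)\,p .
\]

For \ref{it:decomp}, let \(w\) be antisymmetric of level \(s\). By \eqref{eq:flat} and \ref{it:bounded}, we have \(\Gamma_s[w,f]=\Gamma[w-w^\sharp,f]\) and \(\Gamma(w-w^\sharp)+q\le5s\|w\|^2\). Apply \eqref{eq:cubic} to \(w-w^\sharp\). Bound \(\cN(w)\) by \eqref{eq:N-general} and \(\cN(w^\sharp)\) by \eqref{eq:N-sharp}. This gives
\[
|\Gamma_s[w,f]|^2\le C\alpha(f)\bigl(\E\|w\cdot P\|^2+Ls\|w\|^2\bigr).
\]
The same bound holds for \(\Gamma_s-F\), because \(F[w,f]=2\,\E\langle w\cdot P,Pf\rangle\) and \(\E\|Pf\|^2\le\alpha(f)\).

The expression in parentheses is the squared Hilbert norm of the pair \((w\cdot P,\sqrt{Ls}\,w)\). By the Riesz representation theorem,
\[
(\Gamma_s-F)[w,f]=2\,\E\langle w\cdot P,Uf\rangle+\langle w,Ef\rangle .
\]
Here the random vector \(Uf\) and the antisymmetric family \(Ef\) depend linearly on \(f\), with \(\E\|Uf\|^2\le C\alpha(f)\) and \(\|Ef\|^2\le CLs\,\alpha(f)\). The operator \(\Gamma_s-F\) is supported on antisymmetric vectors. Taking \(f=e_v\) and comparing the coefficients of antisymmetric \(w\) therefore proves \ref{it:decomp}.
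\end{proof}

\section{Proof of the overlap inequality}\label{sec:overlap}

\subsection{Dyadic classes}

Let \(L=\lceil\log_2m\rceil+1\). For \(x\in[0,1]\), let \(\varphi(x)\) be the smallest element of \(\{1,\frac12,\dots,2^{-(L-1)}\}\) that is at least \(x\). Then \(x\le\varphi(x)\le2x+1/m\).

Set \(\alpha=\varphi(\gamma)\). Let \(\bar\gamma'\) be the block-diagonal part of \(\gamma'\) with respect to the eigenspaces of \(\alpha\), and set \(\beta=L\varphi(\bar\gamma')\). The pinching inequality gives \(\gamma'\preceq L\bar\gamma'\preceq\beta\). Since \(\Tr(\alpha\bar\gamma')=\Tr(\alpha\gamma')\le2Z+1\), we also have
\begin{equation}\label{eq:alphabeta}
\Tr(\alpha\beta)\le L(4Z+3).
\end{equation}

The matrices \(\alpha,\beta\) commute, so we choose the modes to diagonalize both. Apply Section~\ref{sec:structure} to \((\omega,\alpha)\) and to \((\omega',\beta)\). Partition the modes into at most \(L^2\) \emph{classes}, on each of which \(\alpha\) and \(\beta\) are constant.

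A \emph{block} is a product \(I_1\times I_2\times I_3\times I_4\) of classes. We call the four positions its \emph{legs}, and write \(\alpha_l,\beta_l\) for the values of \(\alpha,\beta\) on \(I_l\). An operator \(M\) restricts to the tensor \(M_{x_1x_2,x_3x_4}\) on a block. We write \(\langle\cdot,\cdot\rangle\) for the entrywise inner product of these tensors. For each block, put
\[
s=\max_l\alpha_l,\qquad t=\max_l\beta_l,\qquad \zeta=\max_l\alpha_l\beta_l|I_l| .
\]
Bounding the last maximum by a sum gives
\begin{equation}\label{eq:zeta}
\sum_{\text{blocks}}\zeta\le4L^6\Tr(\alpha\beta).
\end{equation}

\subsection{Discarding the pair correlations}

\begin{lemma}\label{lem:discard}
\(\displaystyle\Tr(\Gamma\Gamma')\ge\sum_{\rm blocks}\bigl(\operatorname{Re}\langle\Gamma_s,\Gamma'_t\rangle-60L\zeta\bigr)\).
\end{lemma}

\begin{proof}
Let \(u,v\) range over products of two classes, so that blocks correspond to pairs \((u,v)\). Let \(Q_u\) be the coordinate projector onto \(u\). Let \(s_u\) and \(t_u\) be the maxima of \(\alpha\) and \(\beta\) over the two legs of \(u\). For levels \(a\) of \(\alpha\) and \(b\) of \(\beta\), define
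\[
h_{uv}(a,b)=\operatorname{Re}\Tr(Q_u\Gamma_aQ_v\Gamma'_b).
\]
Consider the operators
\[
\Sigma=\xi\xi'^\dagger=\sum_u\xi Q_u\xi'^\dagger,\qquad
\Sigma_0=\sum_uR_{s_u}\xi Q_u\xi'^\dagger R'_{t_u}.
\]
We have \(\|\Sigma\|_F^2=\Tr(\Gamma\Gamma')\) and \(R_aR_b=R_{\min\{a,b\}}\). Expanding \(\|\Sigma-\Sigma_0\|_F^2\ge0\) gives
\begin{equation}\label{eq:staircase}
\Tr(\Gamma\Gamma')\ge\sum_{u,v}\Bigl[h_{uv}(s_u,t_u)+h_{uv}(s_v,t_v)
-h_{uv}\bigl(\min\{s_u,s_v\},\min\{t_u,t_v\}\bigr)\Bigr].
\end{equation}
If \((s_u-s_v)(t_u-t_v)\ge0\), the bracket equals \(h_{uv}(s,t)=\operatorname{Re}\langle\Gamma_s,\Gamma'_t\rangle\).

Otherwise, by symmetry, assume that \(s=s_u>s_v\) and \(t=t_v>t_u\). The bracket then equals
\[
h_{uv}(s,t)-\operatorname{Re}\Tr(Q_uMQ_vM'),\qquad
M=\Gamma_s-\Gamma_{s_v},\quad M'=\Gamma'_t-\Gamma'_{t_u}.
\]
Both \(M\) and \(M'\) are positive semidefinite. Since \(M\preceq\Gamma_s\), Proposition~\ref{prop:structure}\ref{it:bounded} gives \(\|Q_uMQ_u\|_\op\le5s\).

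Let \(l\) be a leg of \(v\) with \(\beta_l=t\). Since \(M\preceq\Gamma-\Gamma_{s_v}\), summing Proposition~\ref{prop:structure}\ref{it:removed} over the basis vectors of \(I_l\) gives
\[
\Tr(Q_vM)\le12L\alpha_l|I_l|\le12L\zeta/t .
\]
Antisymmetry allows either leg of \(v\) to be used here. Consequently,
\[
\|Q_uMQ_v\|_F^2\le\|Q_uMQ_u\|_\op\Tr(Q_vM)\le60L\zeta\,s/t .
\]
Exchanging the two states gives \(\|Q_vM'Q_u\|_F^2\le60L\zeta\,t/s\). By Cauchy--Schwarz, \(|\Tr(Q_uMQ_vM')|\le60L\zeta\).
\end{proof}

\subsection{The estimate on one block}

\begin{lemma}\label{lem:block}
On every block, \(|\langle\Gamma_s,\Gamma'_t\rangle-\langle F,F'\rangle|\le CL\zeta\).
\end{lemma}

\begin{proof}
A partition \(\pi=ij|kl\) of the legs into two pairs flattens a tensor into a matrix. Write \(\|\cdot\|_{\pi,\op}\) and \(\|\cdot\|_{\pi,1}\) for the norms of this matrix, and put
\[
a_\pi=\sqrt{\max\{\alpha_i,\alpha_j\}\max\{\alpha_k,\alpha_l\}},\qquad
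b_\pi=\sqrt{\max\{\beta_i,\beta_j\}\max\{\beta_k,\beta_l\}} .
\]

\paragraph{Sums of products.}
Consider a tensor \(M=\sum_nA^{(n)}_{x_ix_j}B^{(n)}_{x_kx_l}\). An expectation of products has this form, after the square roots of the probabilities are absorbed into the factors. Say that \(A\) is \emph{controlled at leg \(i\)} if
\[
\sum_{n,x_j}\Bigl|\sum_{x_i}f_{x_i}A^{(n)}_{x_ix_j}\Bigr|^2\le\alpha_i\|f\|^2
\qquad\text{for all }f\in\C^{I_i}.
\]
If \(A\) is controlled at \(i\) and \(B\) is controlled at \(k\), then
\begin{equation}\label{eq:products}
\|M\|_{ij|kl,1}\le\sqrt{\alpha_i|I_i|\,\alpha_k|I_k|},\qquad
\|M\|_{il|jk,\op}\le\sqrt{\alpha_i\alpha_k}\le a_{il|jk}.
\end{equation}
The first bound follows from \(\sum_n\|A^{(n)}\|_F^2\le\alpha_i|I_i|\), its analogue for \(B\), and Cauchy--Schwarz. For the second, contract \(M\) with matrices \(Y\) and \(Y'\) to get
\[
\sum_{n,x_j,x_l}\Bigl(\sum_{x_i}Y_{x_ix_l}A^{(n)}_{x_ix_j}\Bigr)\Bigl(\sum_{x_k}Y'_{x_jx_k}B^{(n)}_{x_kx_l}\Bigr).
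\]
By Cauchy--Schwarz, this has modulus at most \(\sqrt{\alpha_i\alpha_k}\,\|Y\|_F\|Y'\|_F\).

\paragraph{Bounds for one state.}
From now on, \(\pi\) is one of the partitions \(13|24\) and \(14|23\), and \(\bar\pi\) is the other one. Put \(D=\Gamma_s-F\).

By \eqref{eq:slater} and antisymmetry, \(\|\Gamma-F\|_{\pi,\op}\le a_\pi\). A spectral decomposition writes the positive operator \((\Gamma-\Gamma_s)/(12L)\) as a sum of products for the partition \(12|34\). By Proposition~\ref{prop:structure}\ref{it:removed} and antisymmetry, each factor is controlled at both of its legs. The second bound in \eqref{eq:products} gives \(\|\Gamma-\Gamma_s\|_{\pi,\op}\le12La_\pi\). Hence
\begin{equation}\label{eq:D-op}
\|D\|_{\pi,\op}\le13La_\pi .
\end{equation}

The matrix \(F\) is a sum of two tensors \(F^\pi\), each of which is an expectation of products of two submatrices of \(P\), up to sign. Since \(\E P^2=\gamma\preceq\alpha\), these submatrices are controlled at both legs. In \eqref{eq:products}, choose in each pair the leg with the larger value of \(\beta\). This gives
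\begin{equation}\label{eq:F-trace}
\|F^\pi\|_{\pi,1}\le\zeta/b_\pi .
\end{equation}

Next choose a leg \(q\) with \(\beta_q=t\). The matrix \(D\) is Hermitian and antisymmetric in each pair of indices. We may therefore apply Proposition~\ref{prop:structure}\ref{it:decomp} with leg \(q\) in the role of the index \(v\). We obtain
\[
D=E+N,\qquad N=N^{13|24}+N^{14|23}.
\]
Each \(N^\pi\) is a sum of products for \(\pi\). Up to a constant, the factor containing leg \(q\) is controlled at \(q\). The other factor is controlled at both legs. As \(q\) has the largest value of \(\beta\), equation \eqref{eq:products} and the bound on \(E\) give
\begin{equation}\label{eq:NE}
\|N^\pi\|_{\pi,1}\le C\zeta/b_\pi,\qquad
\|N^\pi\|_{\bar\pi,\op}\le Ca_{\bar\pi},\qquad
\|E\|_F^2\le CLs\alpha_q|I_q|\le CL\zeta\,s/t .
\end{equation}

For the second state, put \(D'=\Gamma'_t-F'=E'+N'\), using a leg on which \(\alpha\) is largest. The bounds \eqref{eq:D-op}--\eqref{eq:NE} hold with \(a_\pi,b_\pi\) exchanged and \(s,t\) exchanged.

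\paragraph{Combining the two states.}
We have
\begin{align*}
\langle\Gamma_s,\Gamma'_t\rangle-\langle F,F'\rangle&=\langle F,D'\rangle+\langle D,F'\rangle+\langle D,D'\rangle,\\
\langle D,D'\rangle&=\langle E,E'\rangle+\langle N,D'\rangle+\langle D,N'\rangle-\langle N,N'\rangle .
\end{align*}
By duality of the trace and operator norms, each of
\[
\langle F,D'\rangle,\quad\langle D,F'\rangle,\quad\langle N,D'\rangle,\quad\langle D,N'\rangle,\quad\langle N^\pi,N'^{\bar\pi}\rangle
\]
has modulus at most \(CL\zeta\). Also \(\|E\|_F\|E'\|_F\le CL\zeta\).

It remains to bound \(\langle N^\pi,N'^\pi\rangle\). Let \((x_i)\) and \((y_i)\) be the decreasing singular values of these two tensors in the flattening \(\pi\). The matrix \(N^\pi+E=D-N^{\bar\pi}\) has operator norm at most \(A:=CLa_\pi\). Mirsky's inequality for singular values therefore gives
\[
\sum_i(x_i-A)_+^2\le\|E\|_F^2 .
\]
Similarly, \(\sum_i(y_i-B)_+^2\le\|E'\|_F^2\) with \(B:=CLb_\pi\). For nonnegative \(x,y\), we have \(xy\le Ay+Bx+(x-A)_+(y-B)_+\). By von Neumann's trace inequality,
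\[
|\langle N^\pi,N'^\pi\rangle|\le\sum_ix_iy_i
\le A\|N'^\pi\|_{\pi,1}+B\|N^\pi\|_{\pi,1}+\|E\|_F\|E'\|_F\le CL\zeta .\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Since \(\Tr(\Gamma\Gamma')\ge0\), we may assume \(Z\ge1\). Lemmas~\ref{lem:discard} and~\ref{lem:block}, together with \eqref{eq:alphabeta} and \eqref{eq:zeta}, give
\[
\Tr(\Gamma\Gamma')\ge\Tr(FF')-CL^8Z .
\]
Take \(P\) and \(P'\) independent, so that \(\E\Tr(PP')=Z\). Since \(\Tr(PP'PP')\le\Tr(PP')\), Jensen's inequality gives
\[
\tfrac12\Tr(FF')=\E\bigl[(\Tr PP')^2-\Tr(PP'PP')\bigr]\ge Z^2-Z .
\]
As \(L=O(\log m)\), the theorem follows.
\end{proof}

\section{The two-message protocol}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Each party uses two batches of \(n\ge4\) copies. Put
\[
\tau=\max\{1/r,\ n^{-1/2}\},\qquad \theta_0=\frac1{n\tau}.
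\]
Then \(1/d\le\tau\le1\) and \(\theta_0\le n^{-1/2}\).

\subsection{The shadow}

We use the following result \cite[Theorems~1.3 and~1.4]{PSW25}. There is a measurement on \(\rho^{\otimes n}\) whose Hermitian output \(\widehat\rho\) satisfies \(\E\widehat\rho=\rho\) and
\[
\E[\widehat\rho\otimes\widehat\rho]
=\frac{n-1}n\rho\otimes\rho+\frac1n(\rho\otimes I+I\otimes\rho)S+\frac{\bar\ell}{n^2}S-\mathrm{Lower}_\rho .
\]
Here \(\mathrm{Lower}_\rho\) is a nonnegative combination of matrices \((Q\otimes Q)S\) with \(Q\succeq0\). The number \(\bar\ell\) is the expected number of rows of the Schur label, and \(\bar\ell\le2\sqrt n\); see \cite[Section~1.2.2]{PSTW25}.

It follows that every Hermitian \(O\) satisfies
\begin{equation}\label{eq:shadow}
\Var\Tr(O\widehat\rho)\le\frac2n\Tr\bigl((\rho+\tau I)O^2\bigr).
\end{equation}
In any orthonormal basis, this gives \(\E|(\widehat\rho-\rho)_{xy}|^2\le(\rho_{xx}+\rho_{yy}+2\tau)/n\). Summing over \(y\), we obtain
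\begin{equation}\label{eq:shadow-square}
\E(\widehat\rho-\rho)^2\preceq\frac dn(\rho+3\tau I).
\end{equation}

\subsection{An observable for a smoothed logarithm}

For \(x\in[0,1]\), define
\[
\Psi(x)=\int_0^{\theta_0}\bigl(1-(1-\theta x)^n\bigr)\frac{\mathrm d\theta}\theta .
\]
Then \(\Psi'(x)=(1-(1-\theta_0x)^n)/x\). For \(y\in[0,1]\), we have \(ny/(1+ny)\le1-(1-y)^n\le\min\{1,ny\}\). Hence
\begin{equation}\label{eq:Psi}
\frac1{x+\tau}\le\Psi'(x)\le\frac2{x+\tau}.
\end{equation}

\begin{lemma}\label{lem:observable}
For every Hermitian \(Y\), there is an observable on \(n\) copies whose outcome, on any state \(\sigma^{\otimes n}\), has mean \(\Tr(Y\Psi(\sigma))\) and variance at most
\[
\frac{12}{n\tau}\Tr(Y^2\chi_\sigma),\qquad \chi_\sigma:=\min\{I,\sigma/\tau\}.
\]
\end{lemma}

\begin{proof}
Introduce a formal tensor factor \(\C^d\) with label \(0\). For \(0<\theta\le\theta_0\), put
\[
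M_j=(I-\theta S_{01})\cdots(I-\theta S_{0j}),\qquad
X_j=\Tr_0\bigl[Y_0M_j(I-\theta\sigma_0)^{n-j}\bigr].
\]
The operator \(X_n\) does not depend on \(\sigma\).

Use the seminorm \(\|X\|_\sigma^2=\Tr(\sigma^{\otimes n}X^\dagger X)\). Averaging one copy in the state \(\sigma\) is an orthogonal projection for this seminorm. Averaging copy \(j\) sends \(X_j\) to \(X_{j-1}\). Thus \(X_n\) has mean \(X_0=\Tr(Y(I-\theta\sigma)^n)\), and the increments \(X_j-X_{j-1}\) are orthogonal.

Let \(B=(I-\theta\sigma)^{n-j}\). The increment \(X_j-X_{j-1}\) is obtained from \(-\theta\Tr_0[(BY)_0M_{j-1}S_{0j}]\) by subtracting its average over copy \(j\). This partial trace is the operator \((BY)_0M_{j-1}\) with label \(0\) renamed \(j\). The operator \(M_{j-1}\) commutes with \(\sigma^{\otimes j}\), and \(YB^2Y\preceq Y^2\). Therefore
\[
\|X_j-X_{j-1}\|_\sigma^2\le\theta^2\Tr(Y^2\sigma G_{j-1}),\qquad
G_j:=\Tr_{1,\dots,j}\bigl[(I\otimes\sigma^{\otimes j})M_jM_j^\dagger\bigr].
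\]

The matrices \(G_j\) are positive semidefinite. They satisfy \(G_0=I\) and
\[
G_{j+1}=G_j-\theta(\sigma G_j+G_j\sigma)+\theta^2\Tr(\sigma G_j)I .
\]
By induction they commute with \(\sigma\), and \(G_j\preceq(1+\theta^2)^jI\preceq eI\) for \(j\le n\). Summing the recursion gives \(2\theta\sum_{j<n}\sigma G_j\preceq(1+e)I\). We also have \(\theta\sum_{j<n}\sigma G_j\preceq e\sigma/\tau\). Combining these commuting bounds,
\[
\|X_n-X_0\|_\sigma^2\le3\theta\Tr(Y^2\chi_\sigma).
\]

Reversing the order of the copies turns \(X_n\) into \(X_n^\dagger\). The same bound therefore holds for the Hermitian part of \(X_n\). Define the observable
\[
\int_0^{\theta_0}\Bigl(\Tr(Y)I-\tfrac12(X_n+X_n^\dagger)\Bigr)\frac{\mathrm d\theta}\theta .
\]
The expression in parentheses is a polynomial in \(\theta\) that vanishes at zero, so the integral converges. The mean is \(\Tr(Y\Psi(\sigma))\). By the triangle inequality, the standard deviation is at most \(2\sqrt{3\theta_0\Tr(Y^2\chi_\sigma)}\).
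\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The protocol is as follows.
\begin{enumerate}[label=(\roman*)]
\item Alice measures her first batch and sends the shadow \(\widehat\rho\) to Bob.
\item Bob obtains \(\widehat\sigma\) from his first batch and sets \(Y=\widehat\rho-\widehat\sigma\). He measures the observable of Lemma~\ref{lem:observable} on his second batch. He sends \(Y\) and the outcome \(o_B\) to Alice.
\item Alice measures the same observable on her second batch and obtains \(o_A\). She accepts if \(o_A-o_B\le\cD_0/2\), where \(\cD_0=\eps^2/(r\tau)\).
\end{enumerate}

\paragraph{The mean.}
Put \(\delta=\rho-\sigma\) and \(\Xi=\Psi(\rho)-\Psi(\sigma)\). Let \((p_i,u_i)\) and \((q_j,v_j)\) be orthonormal eigensystems of \(\rho\) and \(\sigma\), and let \(w_{ij}=|\langle v_j,u_i\rangle|^2\). The mean of \(o_A-o_B\) is
\[
\cD:=\Tr(\delta\,\Xi)=\sum_{i,j}w_{ij}(p_i-q_j)\bigl(\Psi(p_i)-\Psi(q_j)\bigr)
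\ge\sum_{i,j}\frac{|\langle v_j,\delta u_i\rangle|^2}{\max\{p_i,q_j\}+\tau},
\]
by \eqref{eq:Psi}. In particular, \(\|\delta\|_F^2\le2\cD\). The contraction \(\operatorname{sgn}\delta\) has rank at most \(2r\). By Cauchy--Schwarz,
\[
\|\delta\|_1^2\le\cD\sum_{i,j}(p_i+q_j+\tau)\,|\langle v_j,(\operatorname{sgn}\delta)u_i\rangle|^2
\le(2+2r\tau)\cD\le4r\tau\cD .
\]
Thus \(\cD=0\) for equal states, and \(\cD\ge\cD_0\) for states at trace distance at least \(\eps\).

\paragraph{The variance.}
By \eqref{eq:shadow-square} and independence,
\[
\E Y^2\preceq\delta^2+\frac dn(\rho+\sigma+6\tau I).
\]
The matrices \(\chi_\rho,\chi_\sigma\) have operator norm at most \(1\) and trace at most \(1/\tau\). Lemma~\ref{lem:observable} therefore gives
\[
\E\Var(o_A-o_B\mid Y)\le\frac{24}{n\tau}\Bigl(2\cD+\frac{8d}n\Bigr).
\]
The conditional mean is \(\Tr(Y\Xi)\). By \eqref{eq:shadow} and \(\Psi'\le2/\tau\),
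\[
\Var\Tr(Y\Xi)\le\frac2n\sum_{i,j}w_{ij}(p_i+q_j+2\tau)\bigl(\Psi(p_i)-\Psi(q_j)\bigr)^2\le\frac{16\cD}{n\tau}.
\]
Altogether,
\[
\Var(o_A-o_B)\le\frac{64\cD}{n\tau}+\frac{192d}{n^2\tau}.
\]

\paragraph{Conclusion.}
Suppose that \(n\eps^2\ge C_0r\sqrt{d\tau}\). Then \(\cD_0\ge C_0\sqrt{d/\tau}/n\ge C_0/(n\tau)\), so
\[
\Var(o_A-o_B)\le\frac{64\,\cD\cD_0}{C_0}+\frac{192\,\cD_0^2}{C_0^2}.
\]
For a sufficiently large universal \(C_0\), Chebyshev's inequality bounds both error probabilities by \(1/3\). By the definition of \(\tau\), the assumed condition holds once
\[
n\ge C\left(\frac{\sqrt{rd}}{\eps^2}+\frac{(r^2d)^{2/5}}{\eps^{8/5}}\right).
\]
Taking \(T=2n\) proves the theorem.\qed

\appendix

\section{The first row of the Schur label}\label{app:row}

Let \(\|\rho\|_\op\le2/d\) and \(T\le d^2\), and draw \(\lambda\) with probability \(\Tr(\Pi_\lambda\rho^{\otimes T})\). We prove the standard bound \(\E\lambda_1=O(\sqrt T)\).

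By the RSK correspondence (see \cite{OW15}), \(\lambda_1\) is distributed as the length of the longest weakly increasing subsequence of a word of \(T\) independent letters drawn from the spectrum of \(\rho\). A union bound over positions and weakly increasing words gives
\[
\Pr[\lambda_1\ge k]\le\binom Tk\binom{d+k-1}k\Bigl(\frac2d\Bigr)^k
\le\left[2e^2\Bigl(\frac T{k^2}+\frac T{kd}\Bigr)\right]^k .
\]
For \(k\ge40\sqrt T\), this is at most \(2^{-k}\), because \(\sqrt T\le d\). Hence \(\E\lambda_1\le40\sqrt T+1\).

\end{document}
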